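# Forest Density Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of simulating from the oracle forest density of an unknown distribution. The true density need not be supported by a forest. We assume only that its bivariate marginals are $\beta$-Hölder and bounded above and below. We show that, up to logarithmic factors,
$$md+\Big(m\sum_v(\deg v-1)_+^{2\beta+1}\Big)^{1/(2\beta)}$$
observations are necessary and sufficient to produce $m$ draws in $d$ dimensions. This holds for every forest and every $\beta>0$. When the degrees are bounded and $\beta>1/2$, the answer is of exact order $md$, so there is no nonparametric cost. We also find the minimax exponent for a single draw from a fixed forest, at every level of smoothness. It depends on the forest only through the size of its largest tree.

## 1 Introduction

A density $p$ in $d$ variables can be approximated by keeping only its marginals along the edges of a forest $F$:
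$$p_F(x)=\prod_{(i,j)\in F}\frac{p_{ij}(x_i,x_j)}{p_i(x_i)p_j(x_j)}\prod_{v=1}^d p_v(x_v).\tag{1.1}$$
The best forest with a given number of edges, the *oracle forest*, is found by running Kruskal's algorithm on the mutual informations (Chow and Liu, 1968). Liu et al. (2011) estimate the oracle density with kernel methods, without assuming that $p=p_F$ and with smoothness imposed only on the marginals.

Often one wants data from $p_F$ rather than a formula for it. Such data keep the dependence along the edges and remove everything else, so they provide a reference for checking the forest model. In this paper we ask how many observations from $p$ are needed to manufacture $m$ observations from $p_F$, and how the answer depends on the forest.

The obvious method is to sample from an estimate. Even at the optimal bivariate rate, the Kullback–Leibler risk is $n^{-\beta/(\beta+1)}$ per edge. For a spanning tree, Pinsker's inequality then certifies $m$ draws only when $n\gg(md)^{1+1/\beta}$. Our main result is that the true requirement is, up to logarithms,
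$$n\approx md+\big(m\,S(F)\big)^{1/(2\beta)},\qquad S(F)=\sum_v(\deg v-1)_+^{2\beta+1}.\tag{1.2}$$
For $\beta\le2$ and $n\ge Cmd$ we also determine the optimal total variation error, which is $\min\{1,\sqrt{mS(F)}\,n^{-\beta}\}$ up to logarithms. The risk bounds of Liu et al. depend on the forest only through its number of edges, whereas (1.2) depends on its shape. For $\beta>1/2$, one draw from a path takes of order $d$ observations, and one draw from a star takes about $d^{1+1/(2\beta)}$.

The closest earlier work comes from conditional independence testing. Sen et al. (2017) simulate from $p(x|z)p(y|z)p(z)$ with a nearest neighbor bootstrap and give an upper bound on the error of one draw. Kim et al. (2022) give tight conditions for the validity of local permutation under the null hypothesis. Both concern the forest with two edges, where dimension, degree and tree size play no role. The general idea of transforming samples without learning their law appears in sampling correctors (Canonne, Gouleakis and Rubinfeld, 2018) and sample amplification (Axelrod et al., 2022). For optimal rates of *estimating* tree distributions, see Bhattacharyya et al. (2021) and Györfi, Kontorovich and Weiss (2021).

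We also consider tree size, which Liu et al. introduced as a complexity parameter. If the largest tree of a fixed forest has $t\ge2$ edges, the minimax error of one draw is $n^{-\min(\beta,\gamma)}$ up to logarithms, where
$$\gamma=\gamma(\beta,t)=\begin{cases}\dfrac{\beta t}{t-1},&\beta\le2,\\[8pt]\dfrac{(\beta+2)\,t}{2(t-1)}+\dfrac{\beta-2}{4},&\beta>2.\end{cases}\tag{1.3}$$

Section 2 fixes notation and Section 3 describes the basic sampler. Section 4 gives the high dimensional results, and Section 5 treats tree size. Proofs are collected in the appendix.

## 2 Preliminaries and Notation

To avoid boundary corrections we work on $\mathbb T=\mathbb R/\mathbb Z$. The data $X^{(1)},\dots,X^{(n)}$ are independent with density $p$ on $\mathbb T^d$, where $d\ge2$. For a pair $e=(i,j)$ we write $x_e=(x_i,x_j)$, $p_e=p_{ij}$ and $I_e=I(X_i;X_j)$. Put $k_v=(\deg v-1)_+$, so that $S(F)=\sum_vk_v^{2\beta+1}$ and $\sum_vk_v\le d$.

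**Definition 2.1 (Sampling error).** A *sampler* is a randomized map from the data to $Y=(Y^{(1)},\dots,Y^{(m)})$. The minimax sampling error over a class $\mathcal Q$ is
$$\mathcal E_{n,m}(F,\mathcal Q)=\inf_{\text{samplers}}\ \sup_{p\in\mathcal Q}\ \mathrm{TV}\big(\mathrm{Law}_p(Y),\,p_F^{\otimes m}\big).$$
The *sample complexity* $n^*(\alpha)$ is the least $n\ge1$ for which this is at most $\alpha$.

The law of $Y$ is averaged over the data, so $\mathcal E_{n,m}$ is a Le Cam deficiency. It is nonincreasing in $n$. For $m=1$ it is the smallest worst-case bias, in total variation, of an estimator of $p_F$ that is always a probability measure.

## 3 Kernel Sampling For Forests

A child $w$ of a node $v$ can be generated by finding an observation whose $v$th coordinate is near the current value $Y_v$ and copying its $w$th coordinate. The difficulty is that the joint density is arbitrary, so a search on one coordinate conditions all the others in an unknown way. Giving each node its own data would lose a power of $d$. Instead we share the data using the soft local times of Popov and Teixeira (2015).

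### 3.1 Step 1: Lifting the data

Split the data into halves $\mathcal D_1$ and $\mathcal D_2$, and put $\tau=n/4$. Take a Poisson$(\tau)$ number of points from $\mathcal D_2$ and give each an independent uniform *height* in $[0,\tau]$. Except with probability $Ce^{-cn}$ there are enough points. The result is then the part below height $\tau$ of a Poisson process $\Pi$ on $\mathbb T^d\times(0,\infty)$ with intensity $p(x)\,dx\,ds$.

### 3.2 Step 2: Growing the draws

In each tree choose an edge containing a leaf. Its two endpoints, and all isolated nodes, are called *copied* nodes. Orient the other edges away from the chosen ones. Every node $v$ then has $k_v$ children.

> **Algorithm 3.1 (Forest sampler).** Initialize the residual of each point to its height. For $i=1,\dots,m$:
>
> 1. For each tree, take the copied coordinates of $Y^{(i)}$ from a new observation in $\mathcal D_1$.
> 2. Visit the remaining nodes $w$, parents first. If $v$ is the parent of $w$, form the query $Q(x)=(2h_v)^{-1}\mathbf 1\{|x_v-Y^{(i)}_v|\le h_v\}$ and proceed as follows.
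>    - Find the point minimizing residual$/Q(x)$, and let $\xi$ be the minimum.
>    - Set $Y^{(i)}_w$ equal to the $w$th coordinate of that point, and delete the point.
>    - Subtract $\xi Q(x)$ from the residual of every other point $x$.

If a step cannot be carried out, the output is arbitrary. We use bandwidths $h_v\asymp k_v\log n/n$. For bounded degrees these are far too small for the bivariate kernel estimates to be consistent.

## 4 Statistical Properties

### 4.1 Assumptions on the density

Let $\ell$ be the largest integer less than $\beta$. The norm $\|f\|_\beta$ is the largest sup norm of a derivative of order at most $\ell$, plus the largest $(\beta-\ell)$-Hölder constant of a derivative of order $\ell$. Fix $L>0$ and $0<c_1<1<c_2$. The following is a periodic version of the assumption of Liu et al. (2011).

**Assumption 4.1.** For every pair $e$,

- (D1) $\|p_e-1\|_\beta\le L$;
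- (D2) $c_1\le p_e\le c_2$.

Let $\mathcal P$ be the class of such densities. Let $\mathcal P(F)\subset\mathcal P$ consist of those with $I_e\ge I_{e'}+a_0$ for all $e\in F$ and $e'\notin F$, where $a_0>0$ is the constant of Lemma A.2. On $\mathcal P(F)$, the forest $F$ is the oracle forest with $|F|$ edges, by a fixed margin. We prove upper bounds over $\mathcal P$ and lower bounds over $\mathcal P(F)$. Unless stated otherwise, constants depend only on $\beta,L,c_1,c_2$.

### 4.2 Sampling error

**Theorem 4.1 (Upper bounds).** Let $F$ be any forest.

(a) If $\beta\le2$ and $n\ge Cmd$, then Algorithm 3.1 gives
$$\mathcal E_{n,m}(F,\mathcal P)\le C\sqrt{mS(F)}\,\Big(\frac{\log n}{n}\Big)^{\beta}.$$

(b) If $\beta>2$ and $n\ge Cmd\log^4n$, then
$$\mathcal E_{n,m}(F,\mathcal P)\le C\sqrt{mS(F)}\,\Big(\frac{\log^4 n}{n}\Big)^{\beta}+Cn^{-1/6}.$$

**Theorem 4.2 (Lower bounds).** Let $F$ be any forest and let $\beta>0$.

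(a) If $n\le cmd$, then $\mathcal E_{n,m}(F,\mathcal P(F))\ge1/4$.

(b) If $n\ge\max(md,3)$, then
$$\mathcal E_{n,m}(F,\mathcal P(F))\ge c\min\Bigg\{1,\ n^{-\beta}\sqrt{m\sum_vk_v\Big(1+\frac{k_v}{\log n}\Big)^{2\beta}}\Bigg\}\ge c\min\Bigg\{1,\frac{\sqrt{mS(F)}}{(n\log n)^\beta}\Bigg\}.$$

Part (b) comes from the denominators in (1.1). Adding mass to $p$ can lower $p_F$ at some points, so a draw from $p_F$ can be evidence *against* that mass. The data can supply such evidence only through a shortage of observations, and a shortage in a very narrow window says little.

### 4.3 Sample complexity

**Corollary 4.1.** There is $\alpha_0>0$ with the following property. Fix $0<\alpha\le\alpha_0$ and put $N=md+(mS(F))^{1/(2\beta)}$. For every $\beta>0$, over either $\mathcal P$ or $\mathcal P(F)$,
$$c\,N/\log N\le n^*(\alpha)\le C_\alpha N\log^4N.$$
If $\beta>1/2$ and the degrees are bounded by a constant, then $n^*(\alpha)\asymp md$.

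**Remark 4.1.** On $\mathcal P(F)$ the sampler needs to know only the number of edges. Histograms with a fixed number of bins estimate every $I_e$ to within $a_0/3$, except with probability $Cd^2e^{-cn}$, by (D1), (D2) and Hoeffding's inequality. Kruskal's algorithm on a separate half of the data then returns $F$. So Corollary 4.1 also holds when the oracle forest must be learned.

## 5 Tree Restricted Forests

We now fix the forest and ask for the most accurate possible single draw. Constants in this section may depend on $F$.

**Theorem 5.1.** Suppose the largest tree of $F$ has $t\ge2$ edges, and let $\gamma$ be as in (1.3). For every $\beta>0$, for $\mathcal Q=\mathcal P$ or $\mathcal P(F)$, and for large $n$,
$$c\,n^{-\min(\beta,\gamma)}\le\mathcal E_{n,1}(F,\mathcal Q)\le n^{-\min(\beta,\gamma)}\log^Cn.$$

For $t\le1$ the error is zero. We have $\gamma<\beta$ exactly when $\beta>2$ and $t>(3\beta+2)/(\beta-2)$. For example, at $\beta=4$ the exponent is $4$ for $2\le t\le7$, and then decreases strictly toward $7/2$. A bound on tree size can therefore improve the rate of convergence, whatever the shape of the trees.

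The term $n^{-\beta}$ is the price of not knowing the univariate marginals. When they are uniform, tree size matters at every level of smoothness.

**Theorem 5.2.** In the setting of Theorem 5.1, restrict $\mathcal Q$ to densities with uniform univariate marginals. If $\beta\le2$ or $t\ge4$, then
$$c\,n^{-\gamma}\le\mathcal E_{n,1}(F,\mathcal Q)\le n^{-\gamma}\log^Cn.$$

To see why $t$ appears, choose one observation for each edge of a tree and require agreement to within $\delta$ at shared nodes. This imposes $\sum_v(\deg v-1)=t-1$ constraints, so about $n^t\delta^{t-1}$ choices qualify. Observations can thus be glued together down to resolution $\delta=n^{-t/(t-1)}$. For $\beta>2$ the resulting blur can be partly corrected, but only down to the scale $g=(\delta^2/n)^{1/4}$. Below that scale the correction would require negative probabilities. The remaining bias is $\delta^2g^{\beta-2}=n^{-\gamma}$.

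## 6 Conclusion

We have found, up to logarithmic factors, the sample complexity of simulating from an oracle forest density and the optimal error of a single draw. The first is governed by the degree sequence and the second by the tree size. For $\beta>2$ we have not determined how the error decays when $m$ or $d$ grows with $n$, nor the exponent in Theorem 5.2 when $t\le3$. Boundary effects on the cube also remain to be studied.

## Appendix A: Proofs

Throughout, $A$ is a sufficiently large constant. The kernel $K$ is smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\ell$.

### A.1 Proof of Theorem 4.1(a)

**Lemma A.1** (Popov and Teixeira, 2015, Proposition 4.1). Let $Q\ge0$ and $\Lambda=\int Qp\in(0,\infty)$. Let $\xi$ be the minimum of $s/Q(x)$ over the points $(x,s)$ of $\Pi$, attained at location $X$. Then $\xi$ is exponential with rate $\Lambda$, and $X$ is independent of $\xi$ with density $Qp/\Lambda$. The other points, moved to $(x,s-\xi Q(x))$, form a copy of $\Pi$ independent of $(\xi,X)$.

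Put $\theta=A\log n/n$ and $h_v=\theta k_v/c_1$. If $S(F)=0$ there are no queries and the sampler is exact. If some $h_v>1/2$ the bound is trivial. Exclude these cases, and first run the algorithm on all of $\Pi$.

*Accuracy.* By Lemma A.1, given the past and $Y_v^{(i)}=y$, the value $Y_w^{(i)}$ has density
$$z\mapsto\frac{\int_{y-h_v}^{y+h_v}p_{vw}(y',z)\,dy'}{\int_{y-h_v}^{y+h_v}p_v(y')\,dy'}=\frac{p_{vw}(y,z)}{p_v(y)}+O(h_v^\beta).$$
Here we used $\beta\le2$ and the symmetry of the window. Both densities are at least $c_1/c_2$. By the chain rule, the divergence from $p_F^{\otimes m}$ is at most $Cm\sum_vk_vh_v^{2\beta}$. Pinsker's inequality gives the stated bound for this ideal run.

*Supply of data.* The actual run agrees with the ideal one unless some selected point has height above $\tau$. Let $G(x)$ be the sum of $\xi Q(x)$ over the queries made so far. The next selected point has height $G(X)+\xi Q(X)$. Given the past, this exceeds $\tau$ with probability
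$$\int_{Q>0}\frac{Qp}{\Lambda}\,e^{-\Lambda(\tau-G)_+/Q}=\mathbb E_\xi\int\big[(G+\xi Q-\tau)_+-(G-\tau)_+\big]\,p.$$
Summing over queries, the probability of disagreement is at most $\int\mathbb E(G(x)-\tau)_+\,p(x)\,dx$, where $G$ is now the final sum.

Fix $x$. Given all copied and selected locations, the variables $\xi$ are independent exponentials with rates at least $c_1$. The $k_v$ queries centered at $Y^{(i)}_v$ contribute to $G(x)$ only if $|Y_v^{(i)}-x_v|\le h_v$. In that case they multiply the conditional mean of $e^{\theta G(x)}$ by at most $(1-1/(2k_v))^{-k_v}\le2$. Each center has density at most $c_2/c_1$ given the earlier centers. Hence
$$\mathbb Ee^{\theta G(x)}\le\prod_{i,v}(1+2h_vc_2/c_1)\le e^{C\theta md}\le e^{\theta n/8}$$
when $n/(md)$ is large enough. It follows that
$$\mathbb E(G(x)-\tau)_+\le\theta^{-1}e^{-\theta n/8}\le n^{1-A/8}.\tag{A.1}$$
Since $S(F)\ge1$, this term and the failure probability of Step 1 are absorbed in the bound. ∎

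### A.2 Proof of Theorem 4.1(b)

Keep $\theta$, and put $R=\lceil A\log n\rceil$ and $h_v=\max\{n^{-1/3},2\theta R^3k_v\}$. We may assume that $n$ is large and that all $h_v$ are below a small constant, since otherwise the bound is trivial.

For each draw, give every non-copied node $R$ independent uniform *candidates*. A copied node has its copied value as its only candidate. For each draw, each parent and child $(v,w)$, and each pair $(y,z)$ of their candidates, form a slab of thickness $R(2h_v)^{-2}$ over the box
$$\{x:\ |x_v-y|\le h_v,\ |x_w-z|\le h_v\}.$$
Stack the slabs on one another in a fixed order. Given the candidates, the points of $\Pi$ in different slabs form independent Poisson processes.

*Accuracy.* For each slab, sum over its points to form
$$T=\frac4R\sum_xK\Big(\frac{x_v-y}{h_v}\Big)K\Big(\frac{x_w-z}{h_v}\Big).$$
The mean is $p_{vw}(y,z)+O(h_v^\beta)$. The variance and the summands are $O(1/R)$. By Bernstein's inequality, clipping $T$ to $[0,2c_2]$ changes its mean by $O(e^{-cR})$.

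Once $Y_v=y$ has been chosen, go through the candidates $z$ of $w$, accepting each with probability equal to its clipped $T$ divided by $2c_2$. Let $Y_w$ be the first accepted candidate, or the last candidate if none is accepted. Given the earlier choices, its density is
$$p_{vw}(y,z)/p_v(y)+O(h_v^\beta+e^{-cR}).$$
The total divergence is therefore at most $CmS(F)(\log^4n/n)^{2\beta}+Cmd\,n^{-2\beta/3}$. The last term is $O(n^{-1/3})$.

*Supply of data.* Fix $x$. The height of the stack is $G(x)=\sum_{i,v}W_{iv}$, where $W_{iv}$ collects the slabs of draw $i$ with parent $v$. We have
$$W_{iv}\le R^2(2h_v)^{-2}\,\mathbf 1_H\,B.$$
Here $H$ is the event that some candidate of $v$ is within $h_v$ of $x_v$, so $\mathbb P(H)\le2h_vR$. The variable $B$ is binomial$(k_vR,2h_v)$ and independent of $H$.

Since $a=2\theta R^2(2h_v)^{-2}\le1$,
$$\mathbb Ee^{aB}\le\exp(2\theta R^3k_v/h_v)\le1+4\theta R^3k_v/h_v.$$
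Thus $\mathbb Ee^{2\theta W_{iv}}\le1+8\theta R^4k_v$. The $W_{iv}$ whose nodes have depths of the same parity are independent, so Cauchy–Schwarz gives $\mathbb Ee^{\theta G(x)}\le e^{4\theta R^4md}\le e^{\theta n/8}$. Hence (A.1) holds again. The expected number of slab points above height $\tau$ is $\int\mathbb E(G-\tau)_+p\le n^{1-A/8}$. ∎

### A.3 Making $F$ the oracle forest

Call a density *flat* if it is unchanged when any one coordinate in $[1/2,1]$ is reflected about $3/4$. Let $\mathcal R$ be the class of flat densities $r$ with $\|r_e-1\|_\beta\le\rho$ for all pairs $e$.

**Lemma A.2.** There are constants $\rho,a_0>0$ such that $\mathcal E_{n,m}(F,\mathcal P(F))\ge\mathcal E_{n,m}(F,\mathcal R)$ for all $n,m,F$. This remains true if both classes are restricted to uniform univariate marginals.

*Proof.* Let $\varphi\ne0$ be smooth, small, supported in $(1/2,1)$ and odd about $3/4$. Let $Z\in\{\pm1\}^d$ be the symmetric Markov field on $F$ with correlation $1/2$ across each edge. For $r\in\mathcal R$ put
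$$p(x)=r(x)\,\mathbb E\prod_j(1+Z_j\varphi(x_j)).$$
An observation from $r$ becomes one from $p$ if we draw $Z$ and reflect each $x_j$ with probability $(-Z_j\varphi(x_j))_+$. By flatness,
$$p_j=r_j,\qquad p_{ij}=r_{ij}\big(1+2^{-\mathrm{dist}_F(i,j)}\varphi\otimes\varphi\big).$$
The mutual information of $1+s\,\varphi\otimes\varphi$ is strictly increasing in $s\in[0,1/2]$. Hence $p\in\mathcal P(F)$ once $\rho$ and $a_0$ are small.

Finally, $p_F=r_F\prod_{(i,j)\in F}(1+\varphi(x_i)\varphi(x_j)/2)$. Reflecting each coordinate in $[1/2,1]$ with probability $1/2$ turns $p_F$ into $r_F$, because every nonempty set of edges of $F$ has a leaf. So a sampler for $\mathcal P(F)$ yields one for $\mathcal R$ with no larger error. ∎

From now on $\psi$ is a fixed smooth function supported in $(0,1/2)$, with $\int\psi=0$, $|\psi|\le1$, and $\psi=-1$ on some interval. We also fix a small constant $q>0$.

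### A.4 Proof of Theorem 4.2

**Part (a).** Consider $r^a=1-a+a\prod_j(1+\psi(x_j)/2)$ for $a=q$ and $a=q+c'/\sqrt n$. Both densities lie in $\mathcal R$. Each observation is a randomized function of a Bernoulli$(a)$ variable, so for small $c'$ the two laws of the data are within $1/4$ in total variation.

Root each tree at a node. Under $r^a_F$, each coordinate has conditional density $1+a'\psi/2$. At a root $a'=a$. Otherwise $a'=ab/(1-a+ab)$, where $b=1+\psi(x_{\rm parent})/2\in[1/2,3/2]$. In both cases $\partial a'/\partial a\ge c$.

The Hellinger affinity of the two targets is therefore at most $(1-c/n)^{md}$. If $n/(md)$ is small, their distance is at least $3/4$. The triangle inequality gives the claim.

**Part (b).** We compare Bayes risks in the two experiments, the usual route to deficiency bounds (see Axelrod et al., 2022). We may assume $S(F)\ge1$ and, by monotonicity in $n$, that $n$ exceeds a large constant. Write $f(k)=k(1+k/\log n)^{2\beta}$.

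*Step 1: disjoint stars.* We claim that $F$ contains node-disjoint stars, with hubs $v$ and $\Delta_v\ge2$ leaves, such that
$$\sum_{\rm hubs}f(\Delta_v)\ge c\sum_vf(k_v).$$
Let $B_3=\sum_{\deg v\ge3}f(k_v)$, and let $B_2$ be the number of nodes of degree two. Then $\sum_vf(k_v)\le B_3+4^\beta B_2$.

Root each tree at a leaf. Each node of degree at least three forms a star with its $k_v$ children, and stars at depths of equal parity are disjoint. This yields weight $B_3/2$, which suffices if $B_2\le3B_3$.

Otherwise, at most $3B_3/2<B_2/2$ nodes of degree two have a neighbor of larger degree. Each of the others has at most four other nodes within distance two. So at least $B_2/10$ of them have disjoint closed neighborhoods, which proves the claim.

*Step 2: the family.* We choose small constants $a_1$, $\sigma_0$ and $\kappa$, in that order. For each hub put
$$\lambda_v=\kappa(1+\Delta_v/\log n),\qquad J_v=\lceil n/\lambda_v\rceil.$$
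Since $\lambda_v\le\kappa d$ and $n\ge md$, we have $m/\kappa\le J_v\le2n/\lambda_v$.

Cut $(0,1/2)$ into $J_v$ equal cells. On cell $j$ place a rescaled copy $b_j$ of a fixed smooth bump, with values in $[0,1]$ and equal to one on the middle half of the cell. Cells of different hubs carry different indices. For signs $s_j$ put
$$u_v=\varepsilon_v\sum_js_jb_j,\qquad\varepsilon_v=aJ_v^{-\beta},\qquad\sigma^2=m\sum_{\rm hubs}\Delta_v\varepsilon_v^2.$$
Take the largest $a\le a_1$ for which $\sigma\le\sigma_0$. Then $\sigma$ is at least a constant, depending on $\kappa$, times the claimed bound. In particular $\sigma\ge c_\kappa n^{-\beta}$.

On the star with hub value $y$ and leaf values $z$, define
$$\mu_v(y,z)=1-q+(q+u_v(y))\prod_w(1+\psi(z_w)),\qquad M_v=\int\mu_v=1+\int u_v.$$
Under $r^s$ the stars are independent with densities $\mu_v/M_v$, and all other coordinates are independent and uniform. For small $q$ and $a_1\le q/2$ we have $r^s\in\mathcal R$. Also,
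$$r_F^s=\prod_{\rm hubs}\frac{\Phi_v(u_v(y),z)}{M_v},\qquad\Phi_v(u,z)=\frac{\prod_w\big(1+u+(q+u)\psi(z_w)\big)}{(1+u)^{\Delta_v-1}}.$$
Give $s$ the prior proportional to $\prod_vM_v^m$.

*Step 3: the target.* Suppose $Y\sim(r^s_F)^{\otimes m}$. The prior cancels the normalizers, so given $Y$ the signs are independent. Let $\nu_j(Y)\ge0$ be the negative part of the posterior mean of $s_j$. Let $\mathsf U$ be the uniform law on signs, and define
$$D(Y)=\Big\{s:\prod_j(1-\nu_js_j)>1\Big\},\qquad T(Y,s)=\mathbf 1\{s\in D(Y)\}-\mathsf U(D(Y)).$$
The event $D(Y)$ is decreasing in $s$, and it involves at most $m$ cells of each hub.

Now $\mathbb E[T\mid Y]$ is the total variation distance from $\mathsf U$ to the product law with means $-\nu$. It satisfies
$$\mathbb E[T\mid Y]\ge\tfrac18\min(1,\|\nu\|_2).\tag{A.2}$$
Bounds of this kind are known (Kontorovich, 2025), and here is a short proof. By randomizing signs we may assume $0<\|\nu\|_2\le1$. Put $x=\nu/\|\nu\|_2$. The mean of $-\sin\sum_jx_js_j$ is zero under $\mathsf U$, and under the product law it equals
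$$\prod_j|\cos x_j+\mathrm i\nu_j\sin x_j|\ \cdot\ \sin\sum_j\arctan(\nu_j\tan x_j).$$
The product is at least $1/2$. The angle lies between $\pi\|\nu\|_2/4$ and $\tan1<\pi/2$. So the mean is at least $\|\nu\|_2/4$, proving (A.2).

To bound $\nu$ from below, put $\zeta=(1-q)\psi/(1+q\psi)$. Taylor expansion gives
$$\log\frac{\Phi_v(\varepsilon_v,z)}{\Phi_v(-\varepsilon_v,z)}=2\varepsilon_v\Big(1+\sum_w\zeta(z_w)\Big)+O(\Delta_v\varepsilon_v^2).\tag{A.3}$$
Call $(i,v)$ *good* if three conditions hold:

- $Y_v^{(i)}$ lies in the middle half of a cell;
- no other draw has its $v$th coordinate in that cell;
- $1+\sum_w\zeta(Y_w^{(i)})\le-\sqrt{\Delta_v}/2$.

For every $s$, the first two conditions hold together with probability at least $(1-\kappa)/8$.

If the leaves were independent with density $1+q\psi$, the third condition would have probability at least $c$, uniformly in $\Delta_v\ge2$. For large $\Delta_v$ this follows from the central limit theorem, since $\zeta$ then has mean zero. For bounded $\Delta_v$, use the event that $\psi=-1$, and hence $\zeta=-1$, at every leaf. The actual conditional law of the leaves is within $C\sqrt{\Delta_v}\varepsilon_v\le C\sigma_0$ of this one in total variation. So for small $\sigma_0$, each pair is good with probability at least $c$.

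By (A.3), the cell of a good pair has $\nu_j\ge c\sqrt{\Delta_v}\varepsilon_v$. Let $V$ be the sum of $\Delta_v\varepsilon_v^2$ over good pairs. Then $V\le\sigma^2$ and $\mathbb EV\ge c\sigma^2$. By (A.2),
$$\mathbb ET\ge c\,\mathbb E\sqrt V\ge c\,\mathbb EV/\sigma\ge c_3\sigma,\tag{A.4}$$
where $c_3$ does not depend on $\kappa$.

*Step 4: the sampler.* Give the sampler independent Poisson processes $\Pi_v$ on $\mathbb T$ with intensities $4n(q+u_v)$. It can attach leaves of density $1+\psi$ to these points and add a Poisson$(4n(1-q))$ number of uniform points. This produces a Poisson$(4nM_v)$ sample from each star. Except with probability $de^{-cn}$, it can then assemble $n$ observations from $r^s$. Up to this error, the output $Y$ of any sampler is a randomized function of $(\Pi_v)$.

Given $(\Pi_v)$, the law of $s$ is proportional to $\prod_vM_v^m$ times a product law with log odds
$$L_j=\sum_{y\in\Pi_v}\log\frac{q+\varepsilon_vb_j(y)}{q-\varepsilon_vb_j(y)}-8n\varepsilon_v\int b_j.$$
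The summands are nonnegative, so $L_j\ge-4\lambda_v\varepsilon_v$ always.

For either value of $s_j$ we also have $\mathbb EL_j=O(\lambda_v\varepsilon_v^2)$. A Poisson sum of nonnegative terms has a sub-Gaussian lower tail with parameter equal to its variance, which here is $O(\lambda_v\varepsilon_v^2)$. There are at most $n^3$ cells. So except with probability $n^{-\beta-1}$, all cells satisfy
$$L_j\ge-C\varepsilon_v\big(\lambda_v\varepsilon_v+\sqrt{\lambda_v\log n}\big).$$
Use the first bound when $\Delta_v\le\log n$ and the second otherwise. As $\sqrt{\Delta_v}\varepsilon_v\le1$, every mean in the product law is at least $-C\sqrt{\kappa\Delta_v}\,\varepsilon_v$.

Under a product law, an increasing and a decreasing function are nonpositively correlated (Harris, 1960). Since $\prod_vM_v^m$ is increasing, removing this factor can only raise the probability of $D(Y)$. So can lowering each mean to the bound just given. Pinsker's inequality, applied to the at most $m$ relevant cells of each hub, now gives
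$$\mathbb E[T\mid(\Pi_v),Y]\le C\sqrt\kappa\,\sigma.$$
Comparing with (A.4) and using $|T|\le1$,
$$2\,\mathcal E_{n,m}(F,\mathcal R)\ge(c_3-C\sqrt\kappa)\sigma-n^{-\beta-1}-2de^{-cn}.$$
Take $\kappa$ small and then $n$ large, and apply Lemma A.2. ∎

### A.5 Proof of Corollary 4.1

The upper bound follows from Theorem 4.1. Theorem 4.2(a) gives $n^*\ge cmd$, so $n'=\max(n^*,md,3)\le Cn^*$. If $\alpha_0$ is below the constant in Theorem 4.2(b), that result forces $n'\log n'\ge(mS(F))^{1/(2\beta)}$. This proves the lower bound.

For bounded degrees and $\beta>1/2$, apply Theorem 4.1(a) with smoothness $\beta'=\min(\beta,2)$. When $n\ge Cmd$ the error is $O(n^{1/2-\beta'}\log^2n)$, which is at most $\alpha$ once $C$ is large. ∎

### A.6 Upper bounds in Theorems 5.1 and 5.2

Treat the trees separately, on disjoint data. A tree with at most one edge is copied from an observation, so let $T$ be a larger tree. Put
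$$N\asymp n/\log^{t+2}n,\qquad\delta=N^{-t/(t-1)},\qquad R=\lceil A\log n\rceil.$$
Every kernel estimate below uses $N$ new observations.

Let $B_\delta$ be the uniform density on $[-\delta,\delta]^2$. Let $\hat p_e$ be the estimate with kernel $B_\delta$, whose mean is $\bar p_e=B_\delta*p_e$.

**Lemma A.3.** Let $W$ be a random function with $0\le W\le C$, computed from $O(NR)$ further observations. Put $f=W\prod_{e\in T}\hat p_e$. If $\|\mathbb Ef-p_T\|_\infty\le\eta\le1/2$, then $n$ observations yield a draw with error $O(\eta+R^te^{-R})$.

*Proof.* The integral $Z_0=\int\prod_e\hat p_e$ is a sum of nonnegative terms, each involving one observation per edge. Condition on at most $R$ observations per edge. The conditional mean of $\hat p_e$ is at most $c_2$ plus $N^{-1}$ times the sum of their kernels.

Any $j\ge1$ edges cover at least $j+1$ nodes. A product of kernels on $j\le t$ edges therefore contributes at most $N^{-j}(2\delta)^{1-j}\le1$ to the integral. So the conditional mean of $Z_0$ is at most $(c_2+R)^t$. Expanding all but one factor of a power of $Z_0$ and iterating, we get
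$$\mathbb EZ_0^{R+1}\le(c_2+R)^{t(R+1)}.$$
Hence $Z=\int f$ satisfies $\mathbb E[Z\mathbf 1\{Z>M\}]\le Me^{-R}$ for some $M\asymp R^t$.

Now form independent copies of $f$ in successive rounds. In each round, stop with probability $(Z/M)\mathbf 1\{Z\le M\}$ and draw from $f/Z$. The resulting density is proportional to $\mathbb E[f\mathbf 1\{Z\le M\}]$, which is within $\eta+Me^{-R}$ of $p_T$ in $L_1$. Each round stops with probability at least $1/(4M)$. So $\lceil4MR\rceil$ rounds suffice except with probability $e^{-R}$, and they use $O(NR^{t+2})$ observations. ∎

It remains to build $W$. We combine two familiar devices: the geometric series estimate of a reciprocal, and multiplicative bias correction (Jones, Linton and Nielsen, 1995).

*Reciprocals.* Let $u$ be $p_v$ or $\bar p_e$, of dimension $j=1$ or $2$. We can sample from $\bar p_e$ by adding noise to the data. Take $R$ independent estimates $\hat u_i$ with kernel $K$ and bandwidth $h_j=(A\log n/N)^{1/j}$, clipped to $[c_1/2,2c_2]$. By Bernstein's inequality, $\mathbb E\hat u_i=u+O(h_j^\beta)$. Therefore
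$$V[u]=\frac1{2c_2}\sum_{l=0}^R\ \prod_{i\le l}\Big(1-\frac{\hat u_i}{2c_2}\Big)$$
lies in $[0,2/c_1]$ and has mean $1/u+O(h_j^\beta)$.

Since $p_T=\prod_ep_e\prod_vp_v^{-k_v}$, we include in $W$ a product of $k_v$ independent copies of $V[p_v]$ for each $v$. These contribute bias $O((\log n/N)^\beta)$. When the marginals are uniform they are omitted. For $\beta\le2$ we have $\bar p_e=p_e+O(\delta^\beta)$, and both upper bounds follow.

*Correction for $\beta>2$.* Put $D=p_e-\bar p_e=O(\delta^2)$ and $g=(\delta^2\log n/N)^{1/4}$. Write $h=h_2$, so that $\delta\ll g\ll h$.

For $b\in\{g,h\}$, let $K_b$ be the bivariate product kernel of bandwidth $b$. Let $\hat D_b$ be the estimate with kernel $K_b-B_\delta*K_b$. This kernel is $O(\delta^2b^{-4})$ and is supported within distance $2b$ of the origin. The second derivatives of $K_b*p_e-p_e$ are $O(b^{\beta-2})$, so
$$\mathbb E\hat D_b=D+O(\delta^2b^{\beta-2}).$$
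Let $\tilde p$ estimate $\bar p_e$ with kernel $K_g$, and let $V,V',V''$ be independent copies of $V[\bar p_e]$. Define
$$U_e=1+V\hat D_g+V'\hat D_h\,(1-V''\tilde p).$$
Write $\mathbb EV=(1-\vartheta)/\bar p_e$, where $\vartheta=O(h^\beta)$. By independence,
$$\mathbb EU_e=1+\frac{D(1-\vartheta^2)}{\bar p_e}+O(\delta^2g^{\beta-2}+\delta^2h^{2\beta-2})=\frac{p_e}{\bar p_e}+O(\delta^2g^{\beta-2}+\delta^2h^{2\beta-2}).$$

Fix a point and any constant $A'$. Since $Ng^2\le n^{-1/3}$, except with probability $n^{-A'}$ each sample has $O(1)$ observations within $2g$ of the point and $O(\log n)$ within $2h$. On this event,
$$|\hat D_g|=O(1/\log n),\qquad|\hat D_h|(1+|\tilde p|)=O(\delta^2/g^2)=o(1),$$
so $U_e\in[0,2]$. Also, $U_e$ is always bounded by a fixed power of $n$. Clipping it to $[0,2]$ therefore changes its mean negligibly. Include the clipped $U_e$ in $W$ for every edge.

Up to logarithms, $\delta^2g^{\beta-2}$ is $n^{-\gamma}$ and $\delta^2h^{2\beta-2}$ is $\delta^2n^{1-\beta}$. The latter is at most $n^{-\beta}$. When $t\ge4$ it is also at most $\delta^2g^{\beta-2}$, because $g\ge1/n$. Lemma A.3 completes the proof. ∎

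### A.7 Lower bounds in Theorems 5.1 and 5.2

Theorem 4.2(b) gives the bound $cn^{-\beta}$, and $\gamma\ge\beta$ when $t\le3$. By Lemma A.2, it remains to prove the bound $cn^{-\gamma}$ over densities in $\mathcal R$ with uniform marginals, when $\beta\le2$ or $t\ge4$.

Let $T$ be a tree of $F$ with $t$ edges, and keep only its coordinates of the output $Y$. Let $\eta$ be the worst-case error of the sampler. Put $\delta=\kappa n^{-t/(t-1)}$, with $\kappa$ small. Implied constants do not depend on $\kappa$, and $n$ is large in terms of $\kappa$.

*The base density.* Let $J=(0,1/d)$. Draw a random set of nodes that equals each singleton and each pair with probability $d^{-2}$, and is otherwise empty. Given this set, let the coordinates be independent, uniform on $J$ for its members and uniform off $J$ for the others. The resulting density $r^0$ is flat. Membership events are pairwise independent with probability $1/d$, so all bivariate marginals are uniform.

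Say that an observation has *type* $e$ if $X_e\in J^2$. No observation has two types. For small functions $u_e$ supported in $J^2$ with zero marginals, put
$$r=r^0\Big(1+\sum_{e\in T}u_e(x_e)\Big).$$
Then $r_e=1+u_e$ for $e\in T$, all other pairs are uniform, and $r_F=\prod_{e\in T}(1+u_e)$.

*Counting.* Let $N_e(y)$ be the number of observations of type $e$ with $\|X_e-y_e\|_\infty\le\delta$. We have
$$\sum_eN_e-(t-1)\le\sum_e(N_e-1)_++\mathbf 1\{\text{all }N_e\ge1\}.$$
Uniformly in $y$, the first term is bounded by the number of pairs of equal type within $2\delta$ of each other. The second is bounded by the number of $t$-tuples, one of each type, that agree to within $2\delta$ at shared nodes. The members of such a tuple are distinct. Hence
$$\mathbb E\sup_y\Big(\sum_eN_e(y)-(t-1)\Big)_+\le C(n^2\delta^2+n^t\delta^{t-1})\le C\kappa.\tag{A.5}$$

We will show that if $\eta$ is at most a small multiple of $n^{-\gamma}$, there is a set $\Omega$ of measure $|\Omega|\ge c$ such that
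$$\mathbb P(Y\in\Omega)\le|\Omega|+\kappa,\qquad\mathbb E[\mathbf 1_\Omega(Y)N_e(Y)]\ge|\Omega|-C\kappa\quad(e\in T).\tag{A.6}$$
Summing over $e$ and using (A.5) gives $t|\Omega|\le(t-1)|\Omega|+C\kappa$. This is a contradiction for small $\kappa$.

*Proof of (A.6) for $\beta\le2$.* Cut $J$ into equal intervals of length between $\delta/2$ and $\delta$. On each resulting square $j$ of $J^2$, place a rescaled copy $b_j$ of $\psi\otimes\psi$. Let $u_e=\varepsilon\sum_js_{ej}b_j$, with independent uniform signs and $\varepsilon=a\delta^\beta$ for a small constant $a$.

Let $\Omega$ be the set where every coordinate lies in the part of an interval on which the rescaled $\psi$ equals $-1$. Suppose $\eta\le\kappa\varepsilon$. The average of $r_F$ over the signs is uniform, which gives the first part of (A.6).

Let $j(Y_e)$ be the square containing $Y_e$. Under the target, $\mathbf 1_\Omega(Y)s_{e,j(Y_e)}$ has mean $\varepsilon|\Omega|$. Given the data, the mean of $s_{ej}$ is
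$$\tanh\sum_i\operatorname{artanh}\big(\varepsilon b_j(X_e^{(i)})\big),$$
which is at most $\varepsilon$ times the number of observations in the square. Therefore $\varepsilon\,\mathbb E[\mathbf 1_\Omega N_e]\ge\varepsilon|\Omega|-2\eta$, as required.

*Proof of (A.6) for $\beta>2$ and $t\ge4$.* All expectations are now under $r^0$. Put
$$g=(\kappa\delta^2/n)^{1/4},\qquad\omega=(\delta/g)^2,\qquad\varepsilon=ag^\beta.$$
Then $\omega\le1$, $ng^2=\kappa\omega$ and $n\varepsilon\le\kappa\omega$. Since $t\ge4$, also $ng\ge\log n$. Suppose $\eta\le\kappa\varepsilon\omega$, a quantity of order $n^{-\gamma}$. The first part of (A.6) then holds for any $\Omega$.

Let $u$ be supported in $J^2$, with zero marginals and $\|u\|_\infty+g^\beta\|u\|_\beta\le1$. The likelihood ratio of the data under $r^0(1+\varepsilon u(x_e))$ is $1+\varepsilon\sum_iu(X_e^{(i)})$, plus a remainder of $L_2$ norm at most $n\varepsilon^2$. Compare the guarantees of the sampler at this density and at $r^0$. For any $|w|\le1$ we get
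$$\mathbb E\Big[w(Y)\sum_iu(X_e^{(i)})\Big]=\int wu+O(\eta/\varepsilon+n\varepsilon)=\int wu+O(\kappa\omega).\tag{A.7}$$

We next localize this identity. Let $J'\subset J$ be a fixed closed interval, and let $\Omega$ be the set where all coordinates lie in $J'$. Let $\chi\ge0$ be smooth, supported in $J$, and equal to one near $J'$. Define
$$Pf=\chi f-\chi\,\frac{\int\chi f}{\int\chi}.$$
Let $\Phi$ be a fixed smooth function supported in $[-1,1]^2$. The Fourier coefficients $a_k$ of $\Phi(\cdot/g)$ satisfy $\sum_k|a_k|(1+g|k|)^\beta\le C$.

Write $\mathrm e_k(x)=e^{2\pi\mathrm ik\cdot x}$. Apply (A.7), after rescaling and taking real and imaginary parts, to $u=(P\otimes P)\mathrm e_k$ and $w(y)=\mathbf 1_\Omega(y)\overline{\mathrm e_k(y_e)}$. The error is $O(\kappa\omega(1+g|k|)^\beta)$. Summing against $a_k$ gives
$$\mathbb E\Big[\mathbf 1_\Omega(Y)\sum_iH(X_e^{(i)},Y_e)\Big]=\int_\Omega H(y_e,y_e)\,dy+O(\kappa\omega),$$
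where $H(\cdot,z)=(P\otimes P)\,\Phi((\cdot-z)/g)$.

For $z\in J'\times J'$,
$$\big|H(x,z)-\Phi((x-z)/g)\big|\le Cg\sum_{l=1}^2\mathbf 1\{|x_l-z_l|\le g\}+Cg^2.$$
Since $ng\ge\log n$, the largest number of observations in a strip of width $2g$ has mean $O(ng)$. Replacing $H$ by $\Phi$ thus costs $O(ng^2+g)=O(\kappa\omega)$, and
$$\mathbb E\Big[\mathbf 1_\Omega(Y)\sum_i\Phi\Big(\frac{X_e^{(i)}-Y_e}{g}\Big)\Big]=\Phi(0)|\Omega|+O(\kappa\omega).\tag{A.8}$$
Only observations of type $e$ contribute to this sum.

Finally, take $0\le\Phi_1\le1$ with $\Phi_1(0)=1$, and put $\Phi_2(x)=\|x\|_2^2\,\Phi_1(x)$. Then
$$\mathbf 1\{\|x\|_\infty\le\delta/g\}\ge\Phi_1(x)-\Phi_2(x)/\omega.$$
Applying (A.8) to $\Phi_1$ and $\Phi_2$ gives $\mathbb E[\mathbf 1_\Omega N_e]\ge|\Omega|-C\kappa$. This proves (A.6). ∎

## References

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

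Bhattacharyya, A., Gayen, S., Price, E. and Vinodchandran, N. V. (2021). Near-optimal learning of tree-structured distributions by Chow-Liu. *STOC*. arXiv:2011.04144.

Canonne, C., Gouleakis, T. and Rubinfeld, R. (2018). Sampling correctors. *SIAM Journal on Computing* **47**.

Chow, C. and Liu, C. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory* **14** 462–467.

Györfi, L., Kontorovich, A. and Weiss, R. (2021). Tree density estimation. arXiv:2111.11971.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* **56** 13–20.

Jones, M. C., Linton, O. and Nielsen, J. P. (1995). A simple bias reduction method for density estimation. *Biometrika* **82** 327–338.

Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. arXiv:2112.11666.

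Kontorovich, A. (2025). On the tensorization of the variational distance. *Electronic Communications in Probability* **30**.

Liu, H., Xu, M., Gu, H., Gupta, A., Lafferty, J. and Wasserman, L. (2011). Forest density estimation. *Journal of Machine Learning Research* **12** 907–951. arXiv:1001.1557.

Popov, S. and Teixeira, A. (2015). Soft local times and decoupling of random interlacements. *Journal of the European Mathematical Society* **17** 2545–2593.

Sen, R., Suresh, A. T., Shanmugam, K., Dimakis, A. G. and Shakkottai, S. (2017). Model-powered conditional independence test. arXiv:1709.06138.
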